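# The Measurement Cost of Tying Variance Components in Sparse Signal Reconstruction

Claude

*Autonomous unpublished manuscript*

## Abstract

The expansion-compression method (ExCoV) of Qiu and Dogandžić gives distinct variances to a few signal elements and ties the others to a common variance. We determine how many noiseless measurements such a search needs to find a $k$-sparse signal of length $m$ if it unties at most $T$ elements during its entire run. The search may use arbitrary adaptive scores and unlimited computation. We assume an i.i.d. Gaussian sensing matrix, i.i.d. amplitudes satisfying two moment conditions, $m/k\to\infty$, and $\ln m=O(\ln k)$. For budgets with $\ln(m/T)=o(\ln(m/k))$ and $T/m$ bounded away from one, we prove a sharp threshold given by one scalar equation. Keeping any fixed fraction of the elements tied costs asymptotically $2k\sqrt{\ln(m/k)}$ measurements for binary amplitudes and $\frac43 k\ln(m/k)/\ln\ln(m/k)$ for Gaussian amplitudes. Exact ExCoV also reads the Gram matrix of the rows. For searches with this access, and for row-orthonormalized matrices, we prove the same threshold equation when additionally $T\le m\exp(-3\sqrt{\ln(m/k)})$, and we show that no budget $T=o(m)$ suffices with $O(k)$ measurements. The scheme attaining the threshold uses an exhaustive subset search.

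## I. Introduction

A $k$-sparse signal $s\in\mathbb R^m$ can be reconstructed from $N\ll m$ noiseless measurements by solving

$$(\mathrm P_0):\qquad \min_s\|s\|_{\ell_0}\quad\text{subject to }y=Hs.\tag{1.1}$$

Sparse Bayesian learning (SBL) [2] approaches this problem through a Gaussian prior with $m$ unknown variances. Qiu and Dogandžić [1] proposed a more economical model, in which only the indices in a set $A$ have their own variances. Under two nondegeneracy conditions, their generalized maximum likelihood (GML) rule selects the support of the $(\mathrm P_0)$ solution whenever $N\ge 2k+3$ [1, Th. 1]. Their ExCoV algorithm searches for this set by moving indices into and out of $A$.

The rule thus uses few measurements and the search uses few variance components. We ask to what extent a search of this kind can have both properties. Earlier results related to this question fall into three groups.

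The first group concerns individual algorithms. About $2k\ln(m-k)$ measurements are necessary and sufficient for support recovery by the lasso [3], and sufficient for orthogonal matching pursuit (OMP) [4]. The effect of the amplitude profile is studied in [5] for a sequential detector and in [6] for approximate message passing, whose threshold is of order $k\ln(m/k)$. These results do not limit what a better selection rule could achieve.

The second group gives barriers for classes of algorithms. These include local search [7], low-temperature Markov chains [8], and low-degree polynomial tests [9], all at the scale $k\ln(m/k)$. They restrict the computation that is performed, so they do not apply to a method that selects a model exactly among the columns it has collected. Sparsity lower bounds for greedy convex optimization [10] concern approximation accuracy and do not address the number of measurements.

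The third group allows unrestricted access to $H$. With equal amplitudes and a large signal-to-noise ratio (SNR), the threshold for sufficiently sparse signals is $2k\ln(m/k)/\ln(1+\mathrm{SNR})$ [11]. This bound vanishes without noise. We show that tying creates an effective noise level even when the measurements are exact.

We make three contributions.

**First,** we define *tied schemes*, a class that contains ExCoV under any choice of its variance updates, selection criterion, and stopping rule. The resource we count is the number $T$ of indices that ever receive a distinct variance.

**Second,** we find the measurement threshold of this class, including its leading constant, for Gaussian matrices and nearly linear budgets. The asymptotic conditions, and the additional restriction needed when the scheme reads $HH^T$, are stated in Theorem 1. The lower bound uses no complexity assumption. To our knowledge, no matching bounds were previously known for this class.

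**Finally,** we evaluate the threshold for the two amplitude laws tested in [1]. When a fixed fraction of the indices must stay tied, binary and Gaussian amplitudes give different growth rates, both strictly between $k$ and $k\ln(m/k)$.

Section II defines the model and Section III states the results. Section IV describes a scheme attaining the threshold. Section V treats the two examples, and Section VI concludes.

### A. Notation

- $\Phi$ is the standard normal distribution function and $\|\cdot\|$ is the Euclidean norm.
- $h_j$ is the $j$th column of $H$, and $H_A$, $s_A$ are restrictions to an index set $A$.
- $\Pi_A^\perp$ projects onto the orthogonal complement of the columns of $H_A$.
- "With high probability" (w.h.p.) means with probability tending to one, and $f\sim g$ means $f/g\to1$.
- $c$ and $C$ are positive constants that do not depend on the dimensions and may change from line to line. Asymptotic inequalities are asserted for sufficiently large dimensions.

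## II. The Measurement Model and Tied Schemes

### A. Signal and Sensing Matrix

The $N\times m$ matrix $H$ has independent standard normal entries. The amplitudes $x_1,\dots,x_k$ are independent copies of a random variable $X$. Their positions are given by a uniformly random injection $\pi:\{1,\dots,k\}\to\{1,\dots,m\}$. These objects are independent, and

$$y=Hs=\sum_{i=1}^k x_i h_{\pi(i)}.\tag{2.1}$$

We call $i$ a *label* and write $S$ for the support of $s$.

### B. Tied Schemes

A *tied scheme* receives $y$ and maintains a set $R$ of *released* indices, initially empty. It knows the columns $h_j$ for $j\in R$. In an expansion step it chooses a measurable score $f$ and asks for

$$\arg\max_{j\notin R} f(j,h_j).\tag{2.2}$$

If the maximum is positive, the smallest maximizing index is released. Otherwise the scheme is told that nothing was released.

The scheme may randomize and may compute without limit between steps. It has *budget* $T$ if it never releases more than $T$ indices. It has *Gram access* if it also receives $HH^T$.

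ExCoV is a tied scheme with Gram access, where $R$ is the union of all sets $A$ that it visits. To see this, let $B$ be the complement of $A$. The variance updates and the GML objective depend on $H_B$ only through $H_BH_B^T=HH^T-H_AH_A^T$. Steps 0, 2, and 11 of [1, Sec. IV] rank unreleased indices by $|h_j^Tr|$ for a known vector $r$. Subtracting a known threshold from this score compares them with released indices. Compression requires no query.

Approximate ExCoV, with $HH^T$ replaced by a multiple of the identity, is a tied scheme without Gram access. So are OMP, forward-backward stepwise regression, iterative hard thresholding, and greedy marginal-likelihood maximization [12].

The one-dimensional experiments in [1] orthonormalize the rows of a Gaussian matrix. The resulting matrix has the law of $(HH^T)^{-1/2}H$, which is independent of $HH^T$. A scheme with Gram access can simulate this ensemble by transforming $y$ and its scores. Conversely, a scheme for this ensemble can draw an independent Wishart matrix and simulate (2.1). All our statements about Gram access therefore apply to row-orthonormalized matrices.

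## III. The Measurement Threshold

Define

$$\Lambda=\ln\frac mk,\qquad L=\ln\frac mT,\qquad \ell=\Phi^{-1}\Big(1-\frac Tm\Big),\tag{3.1}$$

and

$$\mu(t)=\mathrm E\big[X^2\,\Phi(\ell-\sqrt t\,|X|)\big].\tag{3.2}$$

The function $t\ln(1/\mu(t))$ increases continuously from zero to infinity. Define $t_\star$, $N_\star$, and $\phi$ by

$$t_\star\ln\frac1{\mu(t_\star)}=2\Lambda,\qquad N_\star=kt_\star,\qquad \phi=\ln\frac1{\mu(t_\star)}.\tag{3.3}$$

**Theorem 1:** Assume that

1. the law of $X$ is fixed, $\mathrm EX^2=1$, and $\mathrm E|X|^{-\beta}<\infty$ for some $\beta>0$;
2. $m/k\to\infty$ and $\ln m=O(\ln k)$;
3. $\limsup T/m<1$ and $L=o(\Lambda)$.

Fix $\varepsilon\in(0,1)$.

(a) If $N\le(1-\varepsilon)N_\star$, then every tied scheme with budget $T$ and without Gram access leaves at least $k^{1-o(1)}$ indices of $S$ unreleased, w.h.p.

(b) Part (a) also holds with Gram access, provided that

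$$L\ge4(\phi+\ln\Lambda).\tag{3.4}$$

This condition is satisfied whenever $L\ge3\sqrt\Lambda$.

(c) If $N\ge(1+\varepsilon)N_\star$, then a tied scheme with budget $T$ and without Gram access recovers $s$ exactly, w.h.p.

*Proof:* See Appendices A–C. □

Heuristically, $\mu(N/k)$ is the fraction of signal energy missed when about $T$ columns are selected by their correlation with $y$. Equation (3.3) is then the capacity condition of [11], with this missed energy acting as noise. Part (a) shows that adaptivity, nonlinear scores, and exhaustive computation cannot improve the resulting threshold.

The following coarser bound holds for every sublinear budget.

**Proposition 2:** Assume conditions 1 and 2. If $T=o(m)$ and $N=o(kL)$, then every tied scheme with budget $T$, with or without Gram access, releases fewer than $k/2$ indices of $S$, w.h.p.

*Proof:* See Appendix B. □

In particular, at the $N=2k+3$ measurements of [1, Th. 1], no modification of ExCoV within this class can reach the support after untying only $o(m)$ elements. Both lower bounds allow the scheme to know the list of amplitudes. They also hold under independent additive noise, since a scheme can add such noise itself.

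## IV. A Scheme Attaining the Threshold

Choose a constant $c_0$ such that

$$\ell+c_0>0,\qquad \Phi(-\ell-c_0)\le\tfrac18\Phi(-\ell).\tag{4.1}$$

This is possible because $\ell$ is bounded below and $\Phi$ is log-concave. Set $j_0=\lfloor k/\phi^2\rfloor$.

**Step 1 (Expansion):** Release every index $j$ with $|h_j^Ty|/\|y\|>\ell+c_0$.

**Step 2 (Compression):** Among the $k$-element subsets $A$ of $R$, select one minimizing $\|\Pi_A^\perp y\|$.

**Step 3 (Completion):** Run at most $30j_0$ steps of OMP with data $\Pi_A^\perp y$ and columns $\Pi_A^\perp h_j$, $j\notin A$. Then obtain the coefficients on $A$ by least squares.

The scheme stops if its budget is exhausted. Each OMP step requires one query (2.2) and releases at most one index.

Screening followed by model selection is the strategy of Fan and Lv [13]. Here the screening is allowed to lose part of the support, which Step 3 restores. Step 2 uses $k$ and is an exhaustive search, so the scheme is neither automatic nor computationally efficient. Its purpose is to show that the lower bound is attained.

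## V. Examples

We assume conditions 2 and 3. By Lemma 1 in Appendix A, $\phi\to\infty$ and $\ell=\sqrt{2L}+O(1)$.

### A. Binary Amplitudes

For $X=\pm1$, we have $\mu(t)=\Phi(\ell-\sqrt t)$ and hence $\phi\sim(\sqrt{t_\star}-\ell)^2/2$. Equation (3.3) gives $\sqrt{t_\star}(\sqrt{t_\star}-\ell)\sim2\sqrt\Lambda$, so

$$N_\star\sim\frac k2\Big(\sqrt L+\sqrt{L+4\sqrt\Lambda}\Big)^2.\tag{5.1}$$

For $L\gg\sqrt\Lambda$, this is $2kL$. For $L=o(\sqrt\Lambda)$, it levels off at

$$N_\star\sim2k\sqrt{\ln(m/k)}.\tag{5.2}$$

Thus, for schemes without Gram access, keeping 1% of the indices tied costs asymptotically as many measurements as keeping 99% tied.

### B. Gaussian Amplitudes

For standard normal $X$,

$$\mu(t)=\sqrt{2/\pi}\;t^{-3/2}\int_0^\infty w^2e^{-w^2/(2t)}\Phi(\ell-w)\,dw .$$

For $t\ge1+L$, this is within constant factors of $((1+L)/t)^{3/2}$. Hence $\phi=\frac32\ln(t_\star/(1+L))+O(1)$, and

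$$N_\star\sim\frac{4k\Lambda}{3\ln\big(\Lambda/(1+L)\big)}.\tag{5.3}$$

For every budget with $1+L=\Lambda^{o(1)}$, including every fixed fraction, this becomes

$$N_\star\sim\frac43\,\frac{k\ln(m/k)}{\ln\ln(m/k)}.\tag{5.4}$$

Here (3.4) holds as soon as $T\le m/\Lambda^{11}$. The threshold (5.4) is therefore also sharp with Gram access when $T=m/\Lambda^b$ for any fixed $b\ge11$.

In [1, Sec. V-A], binary signals are harder to reconstruct than Gaussian signals. Equations (5.2) and (5.4) give the opposite ordering for optimal schemes with large budgets, by an unbounded factor. The reason is that small Gaussian amplitudes escape selection and mask the rest of the signal.

## VI. Concluding Remarks

Under the conditions of Theorem 1, the measurement cost of tying is determined by the energy that correlation screening misses. In this regime, better variance updates or selection criteria cannot bring a search with a sublinear budget down to the $2k+3$ measurements of the GML rule.

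Two questions remain open. We have not proved the sharp threshold with Gram access when (3.4) fails. Also, our budget counts every index ever released, so the bounds do not cover a search that keeps $A$ small while eventually visiting nearly all indices. All results are asymptotic and make no prediction at the dimensions simulated in [1].

## Appendix A: Size of the Threshold

**Lemma 1:** Under conditions 1–3,

$$\ell=\sqrt{2L}+O(1),\qquad c\sqrt\Lambda\le t_\star=o(\Lambda),\qquad \phi\to\infty,\qquad \phi=O(\sqrt\Lambda).$$

Moreover, $L\ge3\sqrt\Lambda$ implies (3.4).

*Proof:* The first statement is the Gaussian tail estimate. Since $\ell$ is bounded below, restricting (3.2) to a bounded range of $|X|$ gives $\ln(1/\mu(t))\le C(1+t)$. Hence $t_\star\ge c\sqrt\Lambda$.

Since $\ell=o(\sqrt\Lambda)$, dominated convergence gives $\mu(\eta\Lambda)\to0$ for every fixed $\eta>0$. Thus $t_\star=o(\Lambda)$. The statements about $\phi=2\Lambda/t_\star$ follow.

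If $L\ge3\sqrt\Lambda$, then $\ell>0$ and $\mu(\ell^2)\ge\frac12\mathrm E[X^2;|X|\le1]>0$. As $\mu(t_\star)\to0$, we get $t_\star>\ell^2$. Therefore $\phi\le(1+o(1))\Lambda/L\le(1+o(1))L/9$, which implies (3.4). □

By condition 2, a factor $e^{o(\Lambda)}$ is both $k^{o(1)}$ and $(m/k)^{o(1)}$. We use this repeatedly.

## Appendix B: Proofs of the Lower Bounds

We establish four lemmas and then combine them. Throughout, we condition on the amplitudes and on the scheme's random seed. For a label set $I$, write $E_I=\sum_{i\in I}x_i^2$.

Fix a label set $F_0$. Let $D$ be a uniformly random $d$-element subset of $S^c$, independent of $H$. For $F\subset F_0$, put $M=F_0\setminus F$ and call the indices in $\pi(M)\cup D$ *hidden*.

Consider a modified run in which the scheme receives its original input, but hidden indices are omitted from every maximization (2.2). Let $R_F$ be the set it releases, stopping at $T$ indices.

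**Lemma 2:** If $d=0$ or $T+k+d=o(m)$, then

$$\mathrm P\{|R\cap\pi(F_0)|\ge n\}\le e^{2dT/m}\sum_{F\subset F_0,\ |F|=n}\mathrm P\{\pi(F)\subset R_F\}.\tag{B.1}$$

*Proof:* Given $H$ and $\pi$, the set $D$ avoids $R$ with probability at least $(1-T/(m-k-d))^d\ge e^{-2dT/m}$. Suppose it does, and let $F$ consist of the first $n$ labels of $F_0$ to be released. Omitting an index changes no answer until that index would have been released. The two runs therefore agree until all of $\pi(F)$ is released. □

The hidden columns affect the modified run only through their Gram matrix and their contribution $\sqrt{E_M}\,g$ to $y$, where $g$ is standard normal. The next lemma separates these two quantities.

**Lemma 3:** Let $G$ be an $N\times d'$ standard Gaussian matrix with $d'\ge16N$. Let $g=G\xi$ for a unit vector $\xi$, and let $W=GG^T$. Outside an event of probability $e^{-cN}$, the density of $(g,W)$ relative to the product of its marginals is at most $\exp(CN\sqrt{N/d'})$.

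*Proof:* Given $W$, the vector $W^{-1/2}g$ consists of the first $N$ coordinates of a uniform unit vector in $\mathbb R^{d'}$. Thus

$$\begin{aligned}p(g\mid W)&=\frac{\Gamma(d'/2)\,(1-g^TW^{-1}g)_+^{(d'-N-2)/2}}{\Gamma((d'-N)/2)\,\pi^{N/2}\sqrt{\det W}}\\&\le\frac{(d'/2\pi)^{N/2}}{\sqrt{\det W}}\exp\Big(-\frac{d'-N-2}{2}\,g^TW^{-1}g\Big).\end{aligned}$$

The singular values of $G$ lie within $\sqrt N+u$ of $\sqrt{d'}$ with probability at least $1-2e^{-u^2/2}$ [14, Th. II.13]. Take $u=\sqrt N$, require $\|g\|^2\le2N$, and divide by the standard normal density. □

Let $\mathrm P_0$ be the law of the modified experiment when the hidden Gram matrix is replaced by an independent copy. For events $\mathcal E$ of that experiment and $d\ge16N$, Lemma 3 gives

$$\mathrm P(\mathcal E)\le e^{-cN}+\exp\big(CN\sqrt{N/d}\big)\,\mathrm P_0(\mathcal E).\tag{B.2}$$

Without Gram access we take $d=0$, and then $\mathrm P=\mathrm P_0$.

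The next lemma will replace most of the signal by noise. It is a truncated second-moment bound of the type used in [11].

**Lemma 4:** Let $G$ be a standard Gaussian matrix with $N$ rows. Let $a$ be an independent random vector of fixed norm less than one, and put $\rho=a^Ta'$ for an independent copy $a'$. With $g$ an independent standard normal vector, let

$$v=Ga+\sqrt{1-\|a\|^2}\,g\ \text{ under }\mathrm P_0,\qquad v=g\ \text{ under }\mathrm P_1 .$$

Every event determined by $(G,v)$ and independent randomness satisfies

$$\mathrm P_0(\mathcal E)\le e^{-cN}+\Big(\mathrm P_1(\mathcal E)\;\mathrm E\big[(1-\rho^2)^{-N/2}e^{2N|\rho|}\big]\Big)^{1/2}.\tag{B.3}$$

*Proof:* Let $Z$ be the likelihood ratio of $(G,v)$. Expand $Z^2$ using $a$ and $a'$, and integrate over $G$. Row $i$ contributes the standard bivariate normal density with correlation $\rho$ at $(v_i,v_i)$, divided by the product of its marginals. Therefore

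$$\mathrm E_1[Z^2\mid v]=\mathrm E\Big[(1-\rho^2)^{-N/2}\exp\frac{\rho\|v\|^2}{1+\rho}\Big].$$

Under either law, $\|v\|^2>2N$ has probability at most $e^{-cN}$. Apply the Cauchy–Schwarz inequality on the complementary event. □

Once this noise is present, no list of $T$ columns is likely to contain all of a given group of labels, even if the list is computed from the whole matrix.

**Lemma 5:** Assume conditions 1–3, and let $N=\lfloor(1-\varepsilon)N_\star\rfloor$. Let $F$ have $n\le k$ labels, with $n\to\infty$. Suppose that, for a constant $K$,

$$0<|x_i|\le K,\qquad \Phi(\ell-\sqrt{t_\star}|x_i|)\ge p=e^{-o(\Lambda)}\qquad(i\in F).$$

Place these labels by a uniform injection $\pi$ in a pool of independent standard Gaussian columns, whose size is between $m-ke^{o(\Lambda)}$ and $m$. Let

$$\tilde y=\sum_{i\in F}x_ih_{\pi(i)}+\sqrt V\,v,\qquad V\ge(1-\varepsilon/4)k,$$

where $v$ is an independent standard normal vector. If $R$ is any function of the pool and $\tilde y$ with $|R|\le T$, then

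$$\mathrm P\{\pi(F)\subset R\}\le12e^{-n}+2^{-\lfloor np/192\rfloor}.\tag{B.4}$$

*Proof:* We use a switching argument that moves one label at a time out of $R$.

Let $\mathcal F_i$ be generated by the pool, $\tilde y$, and the positions of the labels other than $i$. It determines $R$ and $r=x_ih_{\pi(i)}+\sqrt Vv$. Put

$$z=|x_i|\,\|r\|/V,\qquad \lambda_j=\exp\big(x_ih_j^Tr/V-z^2/2\big).$$

Among the positions not occupied by other labels, the conditional probability of $\pi(i)=j$ is proportional to

$$\lambda_j\exp\big(-x_i^2(\|h_j\|^2-N)/(2V)\big).\tag{B.5}$$

Call such a position *regular* if $|\|h_j\|^2-N|\le N^{2/3}$. The second factor in (B.5) then lies in $[1/2,2]$. Call it *ordinary for $i$* if it is regular and $\lambda_j\le e^{\Lambda/4}$.

We claim that the $\mathcal F_i$-measurable inequalities

$$\sum_{j\text{ ordinary}}\lambda_j\le3m,\qquad \sum_{j\text{ regular},\ j\notin R}\lambda_j\ge\frac{pm}2\tag{B.6}$$

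hold with probability at least $1-e^{-k}$.

First, $\|r\|^2/(V+x_i^2)$ is $\chi_N^2$. Hence $z\le\sqrt{t_\star}|x_i|$ except with probability $e^{-cN}$, where $N/k\to\infty$. Condition on such an $r$ and on $\pi$. The columns outside $\pi(F)$ remain independent standard normal vectors. For each of them, $\lambda_j=e^{z\zeta_j-z^2/2}$ with $\zeta_j$ standard normal, so $\mathrm E\lambda_j=1$.

By Hoeffding's inequality, these columns contribute at most $2m$ to the first sum, except with probability $\exp(-2me^{-\Lambda/2})$. Position $\pi(i)$ contributes at most $e^{\Lambda/4}\le m$.

For the second sum, let $\lambda_*=e^{z\ell-z^2/2}\le e^{\ell^2/2}=e^{o(\Lambda)}$. Then

$$1\ge\mathrm E\min(\lambda_j,\lambda_*)=\Phi(\ell-z)+\lambda_*T/m\ge p+\lambda_*T/m .$$

A column is irregular with probability at most $2N^{-1/3}$, so discarding irregular columns changes this mean by $o(p)$. There are $m(1-o(p))$ columns outside $\pi(F)$. By Hoeffding's inequality, the sum of $\min(\lambda_j,\lambda_*)$ over the regular ones is at least $pm/2+\lambda_*T$, except with probability $\exp(-me^{-o(\Lambda)})$. Removing any $T$ terms costs at most $\lambda_*T$. This proves the claim.

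When (B.6) holds, (B.5) gives

$$\mathrm P\{\pi(i)\notin R\mid\mathcal F_i\}\ge\frac p{24}\,\mathrm P\{\pi(i)\text{ is ordinary for }i\mid\mathcal F_i\}.\tag{B.7}$$

At the true position,

$$\ln\lambda_{\pi(i)}\le x_i^2\|h_{\pi(i)}\|^2/V+x_ih_{\pi(i)}^Tv/\sqrt V .$$

Condition on $\pi$ and on $v$ with $\|v\|^2\le2N$. Since $N/k=o(\Lambda)$, with probability $1-o(1)$ the column is regular and this upper bound is below $\Lambda/4$. These events are independent over $i$. Thus at least $n/2$ labels occupy ordinary positions, except with total probability $2e^{-n}$.

Let $u_l$ be the probability that exactly $l$ labels lie outside $R$. Multiply (B.7) by the indicator that exactly $l$ labels other than $i$ lie outside $R$. Take expectations and sum over $i$. For $l\le n/4$, this yields

$$(l+1)u_{l+1}\ge\frac p{24}\Big[\frac n4(u_l-2e^{-n})-ne^{-k}\Big]\ge\frac{np}{96}(u_l-6e^{-n}).$$

Consequently $u_{l+1}-12e^{-n}\ge2(u_l-12e^{-n})$ whenever $l+1\le np/192$. Iterating and using $u_l\le1$ proves (B.4). □

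***Proof of Theorem 1(a) and (b):*** A scheme can ignore rows, so we may take $N=\lfloor(1-\varepsilon)N_\star\rfloor$. Choose $K$ so that both $\mathrm P\{|X|\le K\}$ and $\mathrm E[X^2;|X|\le K]$ exceed $1-\varepsilon/8$.

*Choice of labels.* The function $\psi(u)=\Phi(\ell-\sqrt{t_\star}u)$ is decreasing. Values $|X|>K$ therefore contribute at most half of $\mathrm E[X^2\psi(|X|)]=e^{-\phi}$. Values for which $X^2$ or $\psi(|X|)$ is below $e^{-\phi}/8$ contribute at most a quarter.

Divide the remaining values into $O(\phi^2)$ dyadic classes of the form $b\le|X|<2b$, $p\le\psi(|X|)<2p$. One class, of probability $\omega$, satisfies

$$\omega b^2p\ge ce^{-\phi}/\phi^2,\qquad b\le K,\qquad p\ge e^{-\phi}/16.$$

Set

$$n=\lfloor\omega k/\phi\rfloor,\qquad \Delta=np,\qquad q=\lceil\Delta/\phi^2\rceil .$$

Using Lemma 1, we obtain $q=k^{1-o(1)}$ and

$$\begin{gathered}cke^{-\phi}/\phi^3\le\Delta\le k=o(N),\qquad qb^2\ge cke^{-\phi}/\phi^5,\\ \ln\binom{n+q}{q}\le q\ln(2e\phi^2/p)=o(\Delta).\end{gathered}\tag{B.8}$$

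W.h.p. the chosen class contains at least $n+q$ labels. Let $F_0$ consist of $n+q$ of them, and let $J$ contain all other labels with $|x_i|\le K$. By the law of large numbers, w.h.p.

- $|J|\ge(1-\varepsilon/4)k$ and $E_J\ge(1-\varepsilon/4)k$;
- $\|x\|^2\le2k$;
- every set of at least $\varepsilon k/4$ labels has energy at least $ck$.

Fix amplitudes with these properties, and fix $F\subset F_0$ of size $n$.

*Removing Gram access.* In part (a), take $d=0$. In part (b), take $d=\lceil Ne^{2L/3}\rceil=ke^{o(\Lambda)}$. Then $dT/m$ and $N\sqrt{N/d}$ are both $O(Ne^{-L/3})$. This is $o(\Delta)$ by (3.4), (B.8), and $N\le k\Lambda$. The multiplicative factors in (B.1) and (B.2) are therefore $e^{o(\Delta)}$.

*Replacing $J$ by noise.* Work under $\mathrm P_0$. Condition on the hidden indices, on the independent copy of their Gram matrix, and on the positions and columns of labels with $|x_i|>K$. The remaining columns form the pool.

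Put $V=E_J+E_M$. Apply Lemma 4 to the pool columns outside $\pi(F)$, taking $a$ to be the random placement of $(x_i/\sqrt V)_{i\in J}$. Suppose the supports of $a$ and $a'$ share $l$ positions. Then $V|\rho|$ is at most the sum of the $l$ largest $x_i^2$ in $J$.

If $l\le(1-\varepsilon/2)k$, it follows that $|\rho|\le\min(1-c,\,Cl/k)$. Hence

$$(1-\rho^2)^{-N/2}e^{2N|\rho|}\le e^{CNl/k}=e^{o(\Lambda)l}.$$

If $l>(1-\varepsilon/2)k$, use $1-\rho^2\ge E_M/V\ge e^{-(1+o(1))\phi}$. By (3.3), the same expression is at most

$$e^{(1+o(1))N\phi/2}\le e^{(1-\varepsilon+o(1))k\Lambda}.$$

In both cases it is at most $\theta^l$, where $\theta=e^{(1-\varepsilon/2)\Lambda}$. Any prescribed set of $i$ positions lies in the support of $a'$ with probability at most $(2k/m)^i$. Therefore

$$\mathrm E\,\theta^l\le(1+2\theta k/m)^k\le\exp\big(2ke^{-\varepsilon\Lambda/2}\big)=e^{o(\Delta)}.\tag{B.9}$$

*Conclusion.* Under $\mathrm P_1$, subtract from $y$ the known contribution of the labels with $|x_i|>K$. What remains is the model of Lemma 5, so $\mathrm P_1\{\pi(F)\subset R_F\}\le e^{-c\Delta}$.

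By (B.3), (B.9), and (B.2), the same bound holds under $\mathrm P$ with a smaller constant. Equations (B.1) and (B.8) now give

$$\mathrm P\{|R\cap\pi(F_0)|\ge n\}\le e^{-c\Delta+o(\Delta)}\to0 .$$

Thus more than $q=k^{1-o(1)}$ support indices remain unreleased, w.h.p. □

***Proof of Proposition 2:*** We may assume $T\ge k/2$. By adding rows, we may also assume $N/k\to\infty$ while keeping $N=o(kL)$. In particular, $N=o(m)$.

Let $F_0$ contain all labels, and take $n=\lceil k/2\rceil$ and $d=16N$. W.h.p. the amplitudes satisfy $\|x\|^2\le2k$ and $E_M\ge ck$ for every choice of $F$. The event $\|y\|^2>2N\|x\|^2$ has probability at most $e^{-cN}$, and we discard it before applying (B.2).

Under $\mathrm P_0$, the density of $y$ given the visible columns and $\pi$ is at most $(2\pi E_M)^{-N/2}$. On the retained event, this is at most $e^{CN}$ times the density of $\mathcal N(0,\|x\|^2I)$. If $y$ is drawn independently from that law, then $\pi(F)$ is independent of $R_F$ given the hidden indices. It then lies in $R_F$ with probability at most $(2T/m)^n$.

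The right side of (B.1) is therefore at most

$$e^{o(N)}2^k\big[e^{-cN}+e^{CN}(2T/m)^{k/2}\big]\to0.\qquad\square$$

## Appendix C: Proof of Theorem 1(c)

Discard rows so that $N=\lceil(1+\varepsilon)N_\star\rceil$.

*Expansion.* The columns outside $S$ are independent of $y$. The number of them released in Step 1 is binomial. Its mean is at most $T/4$ by (4.1), and it is $me^{-o(\Lambda)}\gg k$. W.h.p. this number lies between $k$ and $T/2$.

Given $x$, $\pi$, and $y$, the variable $\operatorname{sgn}(x_i)h_{\pi(i)}^Ty/\|y\|$ is normal with mean $|x_i|\|y\|/\|x\|^2$ and variance at most one. W.h.p. $\|y\|/\|x\|^2\ge\sqrt{t_\star}$. On this event, label $i$ is missed with probability at most $2\Phi(\ell+c_0-\sqrt{t_\star}|x_i|)$.

Hölder's inequality, applied to a Gaussian mean shift, gives

$$\Phi(u+c_0)\le\Phi(u)^{1-\eta}e^{c_0^2/(2\eta)},\qquad 0<\eta<1 .$$

Take $\eta=\phi^{-1/2}$. Apply Jensen's inequality under the probability measure weighted by $X^2$, and then Markov's inequality. W.h.p.

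$$\|s_{R^c}\|^2\le ke^{-(1-o(1))\phi}.\tag{C.1}$$

*Compression.* Some $k$-element subset of $R$ contains $S\cap R$. Since $k=o(N)$, the squared operator norm of $H_S$ is at most $2N$, w.h.p. The selected set therefore satisfies

$$\|\Pi_A^\perp y\|^2\le2N\|s_{R^c}\|^2.\tag{C.2}$$

Put $\nu=N-k$. Given $s$, each fixed $k$-element set $A'$ has $\|\Pi_{A'}^\perp y\|^2$ distributed as $\|s_{A'^c}\|^2\chi_\nu^2$. Use

$$\mathrm P\{\chi_\nu^2\le u\nu\}\le(eu)^{\nu/2},\qquad\binom mk\le e^{k(\Lambda+1)},$$

with $u=\exp(-1-2k(\Lambda+2)/\nu)$. W.h.p., simultaneously for all such $A'$,

$$\|\Pi_{A'}^\perp y\|^2\ge\nu\,\|s_{A'^c}\|^2\,e^{-(1+o(1))\phi/(1+\varepsilon)}.\tag{C.3}$$

Equations (C.1)–(C.3) imply $\|s_{A^c}\|^2\le ke^{-c\phi}$. By Hölder's inequality and condition 1, w.h.p.

$$|A\setminus S|=|S\setminus A|\le\big(\|s_{A^c}\|^2\big)^{\frac\beta{2+\beta}}\Big(\sum_i|x_i|^{-\beta}\Big)^{\frac2{2+\beta}}\le Cke^{-c\phi}\le j_0 .$$

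*Completion.* There are $\exp(O(j_0\Lambda))=e^{o(N)}$ index sets $I$ of size at most $32j_0$. By the singular-value bound quoted in Lemma 3, w.h.p. all matrices $H_{S\cup I}/\sqrt N$ have singular values $1+o(1)$.

Taking Schur complements shows that $\Pi_A^\perp H_{A^c}/\sqrt N$ has restricted isometry constant $o(1)$ at order $31j_0$. Zhang's theorem [15] states that OMP recovers every $j$-sparse vector from noiseless data within $30j$ steps if this constant is at most $1/3$ at order $31j$. Step 3 therefore recovers $s_{A^c}$, and least squares then recovers $s_A$.

At most $T/2+k+30j_0\le T$ indices are released. □
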